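# Complexity of Navigating and Diversifying Explanations in Abduction over Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Facets are hypotheses that occur in some but not all minimal explanations. They were brought to abduction as a way of exploring explanations without counting them. We determine when such exploration is tractable, for every finite constraint language over every finite domain. We work in positive abduction, where hypotheses and manifestations say that a variable takes one designated value.

First, we consider three tasks on subset-minimal explanations: navigation with an unbounded number of steps, finding two distant explanations, and counting. Either all three are polynomial, or all three are NP-hard under Turing reductions, counting even within a factor of 2. Second, we prove a dichotomy for finding two distant explanations that need not be minimal. Its tractable side contains classes based on edge covers and on antichains.

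For Boolean languages this gives the complete classification of diversity left open by Schmidt, Maizia, Lagerkvist and Fichte. We also classify diversity parameterized by the distance, for Boolean languages and for all finite languages satisfied by the constant designated assignment.

## 1 Introduction

Ines keeps a greenhouse. One morning the seedlings have wilted and the floor is wet (two *manifestations*). A burst pipe would account for both, and so would a hot day together with a leaking roof (three *hypotheses*). Before she calls anyone, she wants to know how much the possible explanations differ, and which of them remain once she has confirmed the leak.

Finding one explanation is the task of abduction, and its complexity is known for all Boolean constraint languages (Nordh and Zanuttini 2008). Ines's questions concern the whole space of explanations. Schmidt, Maizia, Lagerkvist and Fichte (2025) proposed to study this space through *facets* and *diversity*, and showed that recognising one facet is often no harder than finding an explanation.

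Two questions remain. Facets are meant to be selected one after another, as a cheaper alternative to counting. For which knowledge bases is this whole process cheap? And when can one find two explanations that are far apart? For the second question, Schmidt et al. obtained partial Boolean results and asked for a full classification, both classical and parameterized by the distance.

Our **main contributions** are the following. They concern finite constraint languages over finite domains.

1. We prove a structure theorem (Theorem 3.3). Unless a language expresses a form of implication or a form of addition, its explanations are the consistent transversals of a hypergraph of bounded degree.
2. We classify navigation, diversity and counting of minimal explanations (Theorem 4.1). The tractable languages coincide. So, unless P = NP, no language has polynomial unrestricted navigation without polynomial exact counting.
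3. We classify diversity of arbitrary explanations.
   - (i) For every language the problem is polynomial or NP-hard under Turing reductions (Theorem 5.1).
   - (ii) For Boolean languages it is in P, NP-complete or $\Sigma_2^P$-complete, and W[1]-hard in the last two cases (Theorem 5.8).
   - (iii) For the finite-domain analogue of 1-valid languages we determine the parameterized complexity (Theorem 5.9). Here there are NP-complete cases that are fixed-parameter tractable.

**Related Works.** Eiter and Gottlob (1995) located propositional abduction in the polynomial hierarchy. Creignou and Zanuttini (2006) and Nordh and Zanuttini (2008) classified its Boolean fragments. Hermann and Pichler (2010) studied counting, and Mahmood, Meier and Schmidt (2021) parameterized complexity. Faceted navigation comes from answer-set programming (Alrabbaa et al. 2018; Fichte et al. 2022).

The closest work is that of Schmidt et al. (2025). They show that diversity is tractable for 2-affine and essentially positive languages, and NP-hard for implications. Their later paper (2026) classifies a different Boolean problem, the verification of representative sets. Distant models of Boolean formulas were studied by Crescenzi and Rossi (2002) and Misra et al. (2024). Set covering is a classical model of diagnosis (Reggia et al. 1983; Bylander et al. 1991). There it is an assumption, whereas we derive it from the language.

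## 2 Preliminaries

### 2.1 Computational Complexity

We call a problem *hard* if it is NP-hard under polynomial-time Turing reductions. This includes coNP-hard problems. Completeness refers to many-one reductions. Besides standard complete problems (Garey and Johnson 1979) and the W[1]-hardness of Clique, we use three results.

- **(F1)** For a finite set $\Delta$ of relations over a finite domain, $\mathrm{CSP}(\Delta)$ is in P or NP-complete (Bulatov 2017; Zhuk 2020). In the first case a solution can be found in polynomial time (Cohen 2004).
- **(F2)** For a finite set of $\mathbb Q\cup\{\infty\}$-valued cost functions over a finite domain, minimising a sum of such functions is polynomial or hard (Kozik and Ochremiak 2015; Kolmogorov et al. 2017; together with (F1)).
- **(F3)** For some $\varepsilon>0$, it is hard to estimate the vertex cover number of a cubic graph within a factor $1+\varepsilon$ (Alimonti and Kann 2000; Chlebík and Chlebíková 2006).

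### 2.2 Restrictions of Constraint Languages

Fix a finite domain $D$ with $|D|\ge2$ and a designated value $\top\in D$. In the Boolean case $\top=1$. A *language* $\Gamma$ is a finite set of relations over $D$. It is *$\top$-valid* if each of its relations contains $(\top,\dots,\top)$.

A *$\Gamma$-formula* is a conjunction of atoms over $\Gamma$. We allow variables that occur in no atom; they can be removed by trivial preprocessing. A variable $x$ used as a formula is the *unit clause* $x=\top$, and a set of variables stands for the conjunction of its unit clauses. We write $\Gamma^\top$ for $\Gamma$ together with the unit clause.

A relation is *definable* if it is the projection of the models of a $\Gamma^\top$-formula to a tuple of variables, with repetitions allowed. This is primitive positive definability, so definable relations are closed under conjunction and existential quantification. If no two coordinates of a definable relation agree in all its tuples, then the variables in its definition are distinct. We may then use the relation in a knowledge base, replacing each atom by its definition with fresh auxiliary variables. No equality constraint is needed.

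A set $B\subseteq D$ is *simple* if it is inclusion-minimal among the definable sets that properly contain $\{\top\}$. Thus a definable subset of $B$ that contains $\top$ is either $\{\top\}$ or $B$.

### 2.3 Abduction

An *instance* over $\Gamma$ is a triple $I=(\mathrm{KB},H,M)$, where KB is a $\Gamma$-formula and $H,M$ are sets of its variables. An *explanation* is a set $E\subseteq H$ such that $\mathrm{KB}\wedge E$ is satisfiable and $\mathrm{KB}\wedge E\models M$. *Minimal* means subset-minimal. The *distance* of two sets is the size of their symmetric difference.

The problem $\mathrm{ABD}(\Gamma)$ asks whether an explanation exists. We study four refinements.

> **Nav$(\Gamma)$.** *Given:* an instance and disjoint sets $F^+,F^-\subseteq H$.
> *Task:* Is there a minimal explanation that contains $F^+$ and avoids $F^-$?

> **Div-ABD$(\Gamma)$.** *Given:* an instance and $k\ge0$.
> *Task:* Are there explanations $E_1,E_2$ at distance at least $k$?

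**Min-Div$(\Gamma)$** is Div-ABD$(\Gamma)$ with $E_1,E_2$ required to be minimal, and **#Min$(\Gamma)$** asks for the number of minimal explanations. Nav is the query that tells which hypotheses are still relevant, necessary or facets after the choices $F^+,F^-$. Each of the four problems decides ABD, and so does any factor-2 approximation of #Min.

**Example 2.1.** In the greenhouse, KB consists of pipe → wilt, pipe → wet, heat → wilt and roof → wet. The minimal explanations of {wilt, wet} are {pipe} and {heat, roof}. They have distance 3, and all three hypotheses are facets. After the choice $F^+=\{\text{roof}\}$, no facet remains.

We call $\Gamma$ *verifiable* if one can decide in polynomial time whether a given set is an explanation of a given instance over $\Gamma^\top$. Statements marked ⋆ are proved in the appendix.

**Lemma 2.2 (⋆).** *If $\Gamma$ is not verifiable, then $\mathrm{ABD}(\Gamma^\top)$ is hard.*

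**Lemma 2.3 (⋆).** *Each of ABD, Nav, Div-ABD and Min-Div over $\Gamma^\top$ many-one reduces to the same problem over $\Gamma$. For Div-ABD the value of $k$ at most doubles. Approximating #Min$(\Gamma^\top)$ within a factor of 2 reduces to the same task for $\Gamma$.*

By Lemma 2.3, we may use unit clauses in all lower bounds.

## 3 Structure of Explanations

Our classifications are stated in terms of five patterns.

**Definition 3.1 (Patterns).** A *test* is a definable binary relation $P$ such that $(\top,e)\in P$ holds exactly for $e=\top$. It *accepts* $a$ if $(a,\top)\in P$, and *rejects* $a$ if $(a,c)\in P$ for some $c\ne\top$. A set of values is *split* if some test accepts one of its elements and rejects one of its elements.

1. An *implication* is a test that accepts and rejects the same value.
2. A *sum* is a definable ternary relation $S$ in which no tuple has exactly two entries $\top$, together with a map $\iota:\{-1,0,1\}\to D$. We require $\iota(0)=\top$, $\iota(\pm1)\ne\top$, and $(\iota(i),\iota(j),\iota(i+j))\in S$ whenever $i,j,i+j\in\{-1,0,1\}$.
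3. For $r\ge2$, an *$r$-star* consists of tests $P_1,\dots,P_r$ and values $a_1,\dots,a_r$ such that $P_i$ rejects $a_i$ and accepts $a_j$ for all $j\ne i$.
4. A *fork* is a definable binary relation $K$ with $(\top,\top)\notin K$ such that $K_1=\{a:(a,\top)\in K\}$ is split and $K_2=\{b:(\top,b)\in K\}$ is nonempty.
5. A *dilemma* is a fork in which $K_2$ is split as well.

No relation in a pattern has two coordinates that always agree, so these relations may be used in knowledge bases.

Whether $\Gamma$ has a given pattern is decidable. Each pattern asks for definable relations that contain some tuples and omit others. The least definable relation containing $n$ given tuples is computed from the $n$-ary polymorphisms of $\Gamma^\top$ (Geiger 1968).

Call $E\subseteq H$ *compatible* if $\mathrm{KB}\wedge M\wedge E$ is satisfiable. Every explanation is compatible. An instance is *reduced* if all subsets of $H$ of size at most one are compatible.

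**Definition 3.2 (Covers).** A *defect* of a reduced instance is a pair $(z,B)$ with $z\in M$, $B$ simple, and $\mathrm{KB}\wedge B(z)\not\models z$. Its *cover* is
$$C(z,B)=\{h\in H:\ \mathrm{KB}\wedge B(z)\wedge h\models z\}.$$
Let $\mathcal C$ be the family of inclusion-minimal covers. A *transversal* is a subset of $H$ that meets every cover.

In Example 2.1 the covers are {pipe, heat} and {pipe, roof}.

If $\Gamma$ is verifiable, we can test compatibility in polynomial time. So we can reject an instance with unsatisfiable $\mathrm{KB}\wedge M$, and make any other instance reduced by deleting hypotheses. We can also compute $\mathcal C$, by checking $\emptyset$ and the singletons as explanations of $(\mathrm{KB}\wedge B(z),H,\{z\})$.

**Theorem 3.3.** *Suppose that $\Gamma$ has no implication and no sum. Let $I$ be a reduced instance over $\Gamma^\top$.*

1. *The explanations of $I$ are exactly its compatible transversals.*
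2. *If a hypothesis lies in $r\ge2$ members of $\mathcal C$, then $\Gamma$ has an $r$-star and $r\le|D|-1$.*
3. *If $\Gamma$ has no dilemma, then every minimal transversal is compatible.*
4. *If $\Gamma$ has no fork, $E$ is compatible and misses $C\in\mathcal C$, and $x\in C$, then $E\cup\{x\}$ is compatible.*

Throughout Sections 3.1 and 3.2, $\Gamma$ has no implication and no sum.

### 3.1 Single Causes

The first step shows that, within a simple set, hypotheses never need to cooperate. The argument is similar in spirit to the proof that abelian objects in subtractive categories are abelian groups (Bourn and Janelidze 2009).

**Lemma 3.4.** *Let $\varphi$ be a $\Gamma^\top$-formula whose models all give $z$ a value in a simple set $B$. Let $E$ be a set of variables such that $\varphi\wedge E$ is satisfiable and entails $z$. Then $\varphi\wedge E'\models z$ for some $E'\subseteq E$ with $|E'|\le1$.*

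*Proof.* Take $E$ minimal with $\varphi\wedge E\models z$, and suppose it contains distinct variables $x,y$. We construct a sum.

Let $R$ be the projection of $\varphi\wedge(E\setminus\{x,y\})$ to $(x,y,z)$. Then $R(\top,\top,e)$ holds exactly for $e=\top$. Fix $c\in B\setminus\{\top\}$. By minimality of $E$, the definable set $\{e:\exists b\,R(\top,b,e)\}$ properly contains $\{\top\}$, so it equals $B$. The same holds with $x,y$ exchanged. Hence $R$ contains tuples $(\top,b,c)$ and $(a,\top,c)$.

Define
$$R'(u,v,w)\;\equiv\;\exists x,y.\ R(x,y,w)\wedge R(x,\top,u)\wedge R(\top,y,v).$$
Then $R'\subseteq B^3$, and $R'$ contains $(\top,\top,\top)$, $(c,\top,c)$ and $(\top,c,c)$.

We claim that $R'(\top,\top,e)$ forces $e=\top$. The relation $P_1(y,w)\equiv R(\top,y,w)$ is a test. It does not both accept and reject any value, so
$$P_2(x,w)\;\equiv\;\exists y.\ R(x,y,w)\wedge R(\top,y,\top)$$
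is a test too. Let $x=a'$ and $y=b'$ witness $R'(\top,\top,e)$. Then $P_2(a',e)$ holds with $y=b'$, and $P_2(a',\top)$ holds with $y=\top$. As $P_2$ is not an implication, $e=\top$.

Put $S(u,v,w)\equiv R'(u,v,w)\wedge R'(v,u,w)$. The definable set $\{e:S(\top,e,e)\}$ contains $\top$ and $c$, so it equals $B$. Thus $S(\top,v,w)$, as a relation in $(v,w)$, is a test that rejects every value of $B\setminus\{\top\}$. It therefore accepts none of them. By the symmetry of $S$ and the claim, no tuple of $S$ has exactly two entries $\top$.

Finally, $P_3(w,u)\equiv\exists v.\,S(u,v,w)$ contains $(\top,\top)$, $(c,\top)$ and $(c,c)$. So it cannot be a test. Hence $\{u:P_3(\top,u)\}$ properly contains $\{\top\}$ and equals $B$. This gives $(c,\bar c,\top)\in S$ for some $\bar c\in B$, and necessarily $\bar c\ne\top$. With $\iota(1)=c$ and $\iota(-1)=\bar c$, the relation $S$ is a sum, a contradiction. ∎

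### 3.2 Covers

**Lemma 3.5.** *Let $I$ be reduced and $E\subseteq H$.*

*(a) If $E$ is a transversal, then $\mathrm{KB}\wedge E\models M$, whether or not $E$ is compatible.*

*(b) If $E$ is compatible and misses the cover of a defect $(z,B)$, then $\mathrm{KB}\wedge E$ has a model with $z\in B\setminus\{\top\}$.*

*Proof.* (a) Suppose a model of $\mathrm{KB}\wedge E$ gives $z\in M$ a value $e\ne\top$. The least definable set containing $\top$ and $e$ contains a simple set $B$. For $h\in E$, the values of $z$ in the models of $\mathrm{KB}\wedge h$ form a definable set. It contains $e$, and it contains $\top$ because $I$ is reduced. So it contains $B$. The same holds for KB alone. Thus $(z,B)$ is a defect whose cover misses $E$.

(b) Apply Lemma 3.4 to $\mathrm{KB}\wedge B(z)$. ∎

The next construction separates what a hypothesis explains from what it conflicts with. For each $h\in H$, add a copy of KB that shares exactly the variables of $M$ with KB and with the other copies. Let $h^*$ be the copy of $h$ in it, so that $h^*=h$ if $h\in M$. Call the resulting formula $\mathrm{KB}^+$, and put $I^+=(\mathrm{KB}^+,H\cup H^*,M)$.

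If $E\subseteq H$ is compatible, then so is $E\cup H^*$, because the copies are independent once $M$ holds. In particular, $I^+$ is reduced. A model of $\mathrm{KB}^+$ restricts to a model of every copy, and a model of KB can be used in all copies at once. Hence $I^+$ has the same defects as $I$, and a cover $C$ becomes $C\cup C^*$.

***Proof of Theorem 3.3.*** Part 1 follows from Lemma 3.5.

*Part 2.* By passing to $(\mathrm{KB}^+,H^*,M)$, we may assume that $H$ is compatible. Let $\sigma$ be a model of $\mathrm{KB}\wedge H\wedge M$. Let $x$ lie in distinct members $C_i=C(z_i,B_i)$ of $\mathcal C$, for $1\le i\le r$. Lemma 3.5(b) gives models $\sigma_i$ of $\mathrm{KB}\wedge(H\setminus C_i)$ with $\sigma_i(z_i)\in B_i\setminus\{\top\}$. Put $a_i=\sigma_i(x)$. We construct $P_1$; the other tests are symmetric.

For $2\le j\le r$, choose $g_j\in C_1\setminus C_j$. Take $r$ disjoint copies of KB, and identify $g_j$ in copy $j-1$ with $g_j$ in copy $j$. Let $x'$ be $x$ in copy 1, and let $z$ be $z_1$ in copy $r$. Let $\Phi$ be the conjunction of the copies and $B_1(z)$, and let $P_1$ be its projection to $(x',z)$.

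- Using $\sigma$ in all copies shows $(\top,\top)\in P_1$.
- Using $\sigma_1$ in all copies shows $(a_1,\sigma_1(z_1))\in P_1$.
- For $j\ge2$, use $\sigma_j$ in the copies before copy $j$, and $\sigma$ in the others. Both give $g_j$ the value $\top$, so $(a_j,\top)\in P_1$.

It remains to prove $\Phi\wedge x'\models z$. Suppose not, and let $N$ consist of all copies of the variables in $H\setminus C_1$. The second model above shows $\Phi\wedge N\not\models z$, and the first satisfies $\Phi\wedge N\wedge x'$. By Lemma 3.4, some model $\omega$ of $\Phi\wedge N\wedge x'$ has $\omega(z)\ne\top$.

Since $C_1$ is an inclusion-minimal cover, $(H\setminus C_1)\cup\{h\}$ is a transversal for every $h\in C_1$, and so entails $M$. Hence $\omega$ satisfies $M$ in copy 1. It does not satisfy $M$ in copy $r$. Choose $j$ such that $\omega$ satisfies $M$ in copy $j-1$ and violates some $m\in M$ in copy $j$. The projection of $\mathrm{KB}\wedge(H\setminus C_1)$ to $(g_j,m)$ is a test. It accepts and rejects the value of the variable shared by these two copies. This is an implication, a contradiction.

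So $\Gamma$ has an $r$-star. Each $a_i$ differs from $\top$, because a test rejects it. The $a_i$ are distinct, because there is no implication. Hence $r\le|D|-1$.

*Parts 3 and 4.* Both use the following construction. Let $Q\subseteq H$ be a minimal incompatible set, so that $|Q|\ge2$. Let $x,y\in Q$ be distinct, and let $F\subseteq H$ be such that $Q\cup F$ is a transversal. Let $K$ be the projection to $(x,y)$ of
$$\varphi=\mathrm{KB}^+\wedge(Q\setminus\{x,y\})\wedge F^*.$$
By Lemma 3.5(a) for $I^+$, the formula $\varphi\wedge x\wedge y$ entails $M$. It is therefore unsatisfiable, that is, $(\top,\top)\notin K$. Since $Q\setminus\{y\}$ is compatible, $K_2\neq\emptyset$.

Suppose also that some cover $C(z,B)$ contains $x$ and misses $(Q\setminus\{x\})\cup F$. The set $(Q\setminus\{x\})\cup F^*$ is compatible. So $\varphi\wedge y$ has a model with $z=\top$ and, by Lemma 3.5(b), a model with $z\in B\setminus\{\top\}$. The projection of $\mathrm{KB}\wedge B(z)$ to $(x,z)$ is a test. It accepts the value of $x$ in the first model and rejects its value in the second. Thus $K_1$ is split, and $K$ is a fork.

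For part 3, let $T$ be an incompatible minimal transversal. Take $Q\subseteq T$ and $F=T\setminus Q$. By minimality of $T$, each of $x,y$ is the only element of $T$ in some cover. So both $K_1$ and $K_2$ are split, and $K$ is a dilemma.

For part 4, suppose $E\cup\{x\}$ is incompatible. Take $Q\subseteq E\cup\{x\}$, which must contain $x$, and $F=H\setminus C$. Then $Q\cup F$ is a transversal, and the cover $C$ shows that $K$ is a fork. ∎

### 3.3 What the Patterns Express

**Lemma 3.6.** *The following instances over $\Gamma^\top$ can be constructed in polynomial time.*

*(a) If $\Gamma$ has an implication: an instance whose explanations are the hitting sets of a given hypergraph with nonempty edges.*

*(b) If $\Gamma$ has an $r$-star: the same, provided the edges are given in $r$ classes, each consisting of pairwise disjoint sets.*

*(c) If $\Gamma$ has a sum: an instance whose minimal explanations are the edge sets of the $s$–$t$ paths in a given undirected multigraph.*

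*Proof.* In each construction the constant assignment $\top$ is a model, so only entailment matters.

(b) The hypotheses are the vertices. For each edge $F$ in class $i$, add a manifestation $m_F$ and the atoms $P_i(h,m_F)$ for $h\in F$. A hitting set entails all manifestations. Suppose $E$ misses an edge $F$ of class $i$, and take $(a_i,c)\in P_i$ with $c\ne\top$. Assign $a_i$ to the vertices of $F$, $c$ to $m_F$, and $\top$ to everything else. This is a model of $\mathrm{KB}\wedge E$, because every other edge that meets $F$ is in another class.

(a) Use the same construction with the implication for every edge, and with the value that it accepts and rejects.

(c) Use a variable for every vertex and a hypothesis $x_e$ for every edge. Orient the edges arbitrarily. Add $S(u,x_e,v)$ for $e=(u,v)$, add the unit clause $s$, and put $M=\{t\}$. If $E$ contains an $s$–$t$ path, then $\top$ propagates along it. Otherwise let $f$ be $0$ on the vertices that $E$ connects to $s$, and $1$ elsewhere. Assigning $\iota(f(v))$ to $v$ and $\iota(f(v)-f(u))$ to $x_{(u,v)}$ gives a model of $\mathrm{KB}\wedge E$ that violates $t$. ∎

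## 4 Navigating Explanations

We now compare repeated selection of facets with counting.

**Theorem 4.1.** *Let $\Gamma$ be a finite language over a finite domain. If $\Gamma$ is verifiable and has no implication, sum, dilemma or 2-star, then Nav$(\Gamma)$, Min-Div$(\Gamma)$ and #Min$(\Gamma)$ are solvable in polynomial time. Otherwise Nav$(\Gamma)$ and Min-Div$(\Gamma)$ are hard, and so is approximating #Min$(\Gamma)$ within a factor of 2.*

### 4.1 Computational Upper Bounds

**Lemma 4.2.** *Suppose $\Gamma$ has no implication, sum, dilemma or 2-star. Then in a reduced instance the members of $\mathcal C$ are pairwise disjoint, and the minimal explanations are the sets obtained by choosing one element from each member.*

*Proof.* Disjointness follows from Theorem 3.3(2). By parts 1 and 3 of that theorem, the minimal explanations are the minimal transversals. ∎

### 4.2 Computational Lower Bounds

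**Lemma 4.3.** *If $\Gamma$ has a dilemma, then $\mathrm{ABD}(\Gamma)$ is NP-hard.*

*Proof.* Let the test $P$ accept $\alpha\in K_1$ and reject $\alpha'\in K_1$. Let the test $P'$ accept $\beta\in K_2$ and reject $\beta'\in K_2$. We reduce from Monotone SAT, where each clause has only positive or only negative literals.

Each clause $j$ gets a manifestation $m_j$. An occurrence of $v$ in a positive clause $j$ gets a hypothesis $x_{v,j}$ and the atom $P(x_{v,j},m_j)$. An occurrence in a negative clause $j$ gets a hypothesis $y_{v,j}$ and the atom $P'(y_{v,j},m_j)$. Add all atoms $K(x_{v,j},y_{v,j'})$.

A truth assignment $\theta$ yields a model in which all $m_j$ are $\top$: set $(x_{v,\cdot},y_{v,\cdot})$ to $(\top,\beta)$ if $v$ is true, and to $(\alpha,\top)$ otherwise. Let $E_\theta$ be the set of hypotheses with value $\top$.

If $\theta$ satisfies every clause, then $E_\theta$ is an explanation. If $\theta$ falsifies clause $j$, change the hypotheses of that clause to $\alpha'$ or $\beta'$, according to its sign. We can then give $m_j$ a value other than $\top$, so no subset of $E_\theta$ is an explanation. Finally, the atoms $K$ ensure that every consistent set of hypotheses is contained in some $E_\theta$. ∎

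The counting reductions below use the blow-up technique of Jerrum, Valiant and Vazirani (1986).

**Lemma 4.4.** *If $\Gamma$ has a sum, then the hardness conclusions of Theorem 4.1 hold.*

*Proof.* By Lemma 3.6(c), it suffices to consider $s$–$t$ paths in multigraphs.

For Nav, start from a digraph. Replace each vertex $v$ by an edge $v^{\rm in}v^{\rm out}$, and each arc $(u,v)$ by an edge $u^{\rm out}v^{\rm in}$. Let $F^+$ be the perfect matching formed by the edges $v^{\rm in}v^{\rm out}$. A path from $s^{\rm in}$ to $t^{\rm out}$ that contains $F^+$ must alternate. So such paths correspond to directed Hamiltonian $s$–$t$ paths.

Next take a connected graph with $m$ edges. The length $\lambda$ of its longest $s$–$t$ path is hard to compute. After doubling every edge, the largest distance between two paths is $2\lambda$. So Min-Div is hard.

Instead, replace every edge by a chain of $\ell=m+3$ pairs of parallel edges. The number of paths then lies between $2^{\ell\lambda}$ and $2^{\ell\lambda+m}$. A factor-2 approximation determines $\lambda$. ∎

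**Lemma 4.5.** *If $\Gamma$ has an implication or a 2-star, then the hardness conclusions of Theorem 4.1 hold.*

*Proof.* By Lemma 3.6(a,b), we can express the edge covers of a bipartite multigraph without isolated vertices. The hypotheses are its edges, and each side gives one class of sets to be hit.

The hardness of extending a set to a minimal edge cover is known (Casel et al. 2019); we include a short reduction. Given a Monotone SAT instance, take an edge $v\bar v$ for each variable, and join a vertex for each clause to its literals. This graph is bipartite. Let $F^+$ consist of the edges $v\bar v$.

In a minimal edge cover containing $F^+$, each edge $v\bar v$ has an end that touches no other chosen edge. Making this literal false satisfies all clauses. Conversely, given a satisfying assignment, add to $F^+$ one edge from each clause to a true literal. The result is a minimal edge cover.

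For the other two problems, take a cubic graph with $n$ vertices, $m=3n/2$ edges and vertex cover number $\tau\ge n/2$. In its vertex–edge incidence graph, attach a path $v,v',v''$ to every original vertex $v$. The result $G$ is bipartite, with $3n+m$ vertices and $5n$ edges.

The minimal edge covers of $G$ are the spanning forests in which every component is some $K_{1,p}$ with $p\ge1$. The vertices $v''$ lie in $n$ distinct components, which contain no original edge. The original edges in any other component have a common end. So there are at least $n+\tau$ components.

This bound is attained. Take a minimum vertex cover and join each original edge to one of its ends in the cover. Then add all edges $v'v''$, and the edges $vv'$ for $v$ outside the cover. Hence the largest minimal edge cover has size $\lambda=2n+m-\tau$.

After doubling all edges, the largest distance between minimal edge covers is $2\lambda$. So Min-Div is hard. With $2^\ell$ parallel copies of each edge, the number of minimal edge covers lies between $2^{\ell\lambda}$ and $2^{\ell\lambda+5n}$. A factor-2 approximation then determines $\tau$ up to an error of $(5n+1)/\ell$. For a large enough constant $\ell$, this is hard by (F3). ∎

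***Proof of Theorem 4.1.*** Under the conditions of the first statement, reduce the instance, compute $\mathcal C$, and apply Lemma 4.2. There are $\prod_{C\in\mathcal C}|C|$ minimal explanations. If this number is positive, their largest distance is twice the number of members with $|C|\ge2$. A navigation query is positive exactly if $F^+\subseteq\bigcup\mathcal C$ and every $C\in\mathcal C$ satisfies $|C\cap F^+|\le1$ and $C\not\subseteq F^-$.

The second statement follows from Lemmas 2.2, 2.3 and 4.3–4.5. ∎

## 5 Diverse Explanations

Without minimality, hypotheses that explain nothing still add to the distance. They are accounted for by the following problem.

> **Union$(\Gamma)$.** *Given:* a $\Gamma^\top$-formula with nonnegative integer weights on its variables, written in unary.
> *Task:* If the formula is satisfiable, compute the largest weight, over all pairs of models, of the variables that are $\top$ in at least one of the two.

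This is a valued CSP over $D^2$. Its crisp relations apply a relation of $\Gamma^\top$ in both coordinates. Its one further cost function charges 1 if neither coordinate is $\top$. By (F2), Union$(\Gamma)$ is polynomial or hard.

**Theorem 5.1.** *Let $\Gamma$ be a finite language over a finite domain. Suppose that $\Gamma$ is verifiable, that Union$(\Gamma)$ is polynomial, and that $\Gamma$ has no implication, sum, fork or 3-star. Then Div-ABD$(\Gamma)$ is in P. In every other case it is hard.*

### 5.1 Computational Upper Bounds

Assume that $\Gamma$ has none of these four patterns, and let $I$ be reduced with $\emptyset\notin\mathcal C$. By Theorem 3.3(2), each hypothesis lies in at most two members of $\mathcal C$. We view $\mathcal C$ as the vertex set of a multigraph. A hypothesis in two members is an edge, and a hypothesis in one member is a *half-edge*.

Since $\mathcal C$ is an antichain, a member of size one forms a component by itself. Call a component *odd* if it is such a member, or if it is an odd cycle without half-edges.

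**Lemma 5.2.** *Let $u$ be the largest size of a union of two compatible sets. Then $I$ has an explanation, and the largest distance between explanations is $u$ minus the number of odd components.*

*Proof.* Two transversals share a hypothesis in every odd component. This gives the upper bound.

For the lower bound we adapt a classical argument on 2-edge-colourings (Bondy and Murty 1976, Section 6.1), keeping both colour classes compatible. A *state* is a pair of disjoint compatible sets, the colour classes, whose union has size $u$. A vertex $C\in\mathcal C$ is *bad* if it misses one of the classes. Choose a state with the fewest bad vertices.

Suppose $C$ misses a class. By Theorem 3.3(4), any $h\in C$ can be added to that class. By maximality of $u$, all of $C$ lies in the other class. So recolouring any $h\in C$ gives another state.

If $|C|\ge2$, then $C$ is no longer bad after this move, and only the other end of $h$ can also be affected. By the choice of the state, $h$ is an edge whose other end was not bad and now is. The new state again has the fewest bad vertices. We say that we *pass badness* along $h$.

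Consider a component that contains a bad vertex and is not a member of size one. We can pass badness to each of its vertices, so it has no half-edge. It has only one bad vertex, since otherwise we could pass badness along a shortest path into a vertex that is already bad.

All degrees are at least two, so the component contains a cycle. Suppose it is not equal to this cycle. Then some vertex $C$ of the cycle has a third edge. Pass badness to $C$, and then once around the cycle. After the first step on the cycle, the recoloured edge and the third edge have different colours, and neither changes again. So the last step does not make $C$ bad, a contradiction.

The component is therefore a cycle whose colours alternate at all vertices but one. Its length is odd.

We have shown that only odd components contain bad vertices, at most one each. For each bad vertex, add one of its hypotheses to the class it misses. By Theorem 3.3(4), both classes remain compatible. They are now explanations, and each addition has lowered the distance by one. ∎

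### 5.2 Computational Lower Bounds

**Lemma 5.3.** *Union$(\Gamma)$ Turing reduces to Div-ABD$(\Gamma)$.*

*Proof.* Replace each variable of weight $w$ by $\max(w,1)$ copies, and impose every atom on all combinations of copies. Let $H$ consist of the copies of variables of positive weight, and put $M=\emptyset$. Explanations are then closed under subsets. So their largest distance is the largest number of hypotheses that are $\top$ in at least one of two models.

A pair of models of the original formula extends to all copies. Conversely, given two models of the new formula, keep one copy of each variable, choosing one that is $\top$ in one of the models whenever possible. This gives two models of the original formula. Hence the two optima agree. ∎

**Lemma 5.4.** *If $\Gamma$ has an implication or a sum, then Div-ABD$(\Gamma)$ is NP-hard, and W[1]-hard with parameter $k$.*

*Proof.* *Implication.* Given a graph, replace each vertex by two adjacent copies, and each edge by the four edges between the corresponding copies. This preserves the independence number, and the new graph has two disjoint maximum independent sets. So it has two vertex covers at distance at least $2\kappa$ exactly if the original graph has an independent set of size $\kappa$. Apply Lemma 3.6(a).

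*Sum.* Let $\Sigma(x_1,\dots,x_n;z)$ denote the formula $p_0\wedge\bigwedge_{i=1}^n S(p_{i-1},x_i,p_i)$, where $p_n=z$ and the other $p_i$ are fresh. It has two properties.

- (S1) If all but one of $x_1,\dots,x_n,z$ are $\top$, then so is the remaining one. Indeed, $\top$ propagates from both ends of the chain.
- (S2) Give at most one $x_i$ the integer $1$, at most one the integer $-1$, and the others $0$. Give $z$ their sum. The image of this assignment under $\iota$ extends to a model, using the partial sums.

Take a Clique instance with $\kappa\ge2$. Form a bipartite graph with *parts* $L_1,\dots,L_\kappa,R_1,\dots,R_\kappa$, each a copy of the vertex set. Join $v\in L_i$ to its own copy in $R_i$, and to its neighbours in $R_j$ for $j\ne i$. A *biclique* is a complete bipartite subgraph with one vertex in each part. It exists exactly if the input has a $\kappa$-clique. Duplicate every vertex and call the result $G$. If $G$ has a biclique, it has two edge-disjoint ones.

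The hypotheses are the edges of $G$, and there is a manifestation $m_v$ for each vertex $v$. For each vertex $v$, add $\Sigma((e)_{e\ni v};m_v)$. For each part $W$, add $\Sigma((m_v)_{v\in W};o_W)$ and the unit clause $o_W$. The constant assignment $\top$ is a model.

If $A$ is the edge set of a biclique, then $H\setminus A$ is an explanation. Indeed, (S1) first gives $m_v$ for all vertices outside the biclique, and then for the one remaining vertex of each part.

Conversely, let $H\setminus A$ be an explanation. Contract each part to one vertex, and consider a cycle of edges of $A$ in this bipartite multigraph. Give its edges the values $1$ and $-1$ alternately, and all other edges $0$. Give $m_v$ the sum at $v$. By (S2), this yields a model of $\mathrm{KB}\wedge(H\setminus A)$. So every $m_v$ receives $0$. In other words, consecutive edges of the cycle meet their common part in the same vertex of $G$.

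As $G$ is simple, there is no such cycle of length two. Hence $|A|\le\kappa^2$. If equality holds, any two edges of $A$ at the same part are consecutive on a cycle of length four, so $A$ is a biclique. Thus two explanations at distance at least $2\kappa^2$ exist exactly if $G$ has a biclique. ∎

**Lemma 5.5.** *If $\Gamma$ has a 3-star or a fork, then Div-ABD$(\Gamma)$ is NP-hard.*

*Proof.* We reduce from Set Splitting, which asks whether the vertices of a hypergraph $(V,\mathcal F)$ can be partitioned into two hitting sets. In both cases we put $k=|H|$, so the two explanations must partition $H$.

*3-star.* Replace a vertex $v$ with $p$ occurrences by vertices $v_1,\dots,v_p$, one per occurrence. The edges are now disjoint and form the first class. For $i<p$, add a vertex $v_i'$, an edge $\{v_i,v_i'\}$ in the second class, and an edge $\{v_i',v_{i+1}\}$ in the third class. These edges force all $v_i$ to the same side. Apply Lemma 3.6(b).

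*Fork.* Let the test $P$ accept $\alpha\in K_1$ and reject $\alpha'\in K_1$, and let $\beta\in K_2$. Use hypotheses $y_v$ for $v\in V$ and $x_{v,F}$ for $v\in F\in\mathcal F$, and manifestations $m_F$. The atoms are $K(x_{v,F},y_v)$ and $P(x_{v,F},m_F)$. For $U\subseteq V$, put
$$E(U)=\{x_{v,F}:v\in U\}\cup\{y_v:v\notin U\}.$$
This set is consistent: assign $(x_{v,\cdot},y_v)=(\top,\beta)$ for $v\in U$, assign $(\alpha,\top)$ otherwise, and let all $m_F$ be $\top$.

If $U$ meets $F$, then $E(U)$ entails $m_F$. If $U$ misses $F$, we can change the variables $x_{v,F}$ to $\alpha'$ and violate $m_F$. So $E(U)$ is an explanation exactly if $U$ is a hitting set. A splitting therefore gives the complementary explanations $E(U)$ and $E(V\setminus U)$.

Conversely, let the explanations $E_1,E_2$ partition $H$, and put $U_i=\{v:y_v\notin E_i\}$. The sets $U_1,U_2$ partition $V$. The atoms $K$ force $E_i\subseteq E(U_i)$. So $E(U_i)$ is an explanation, and $U_i$ is a hitting set. ∎

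***Proof of Theorem 5.1.*** Under the stated conditions, reduce the instance and compute $\mathcal C$. Reject if $\emptyset\in\mathcal C$. Otherwise compute $u$ by applying Union$(\Gamma)$ to $\mathrm{KB}\wedge M$, with weight 1 on $H$ and 0 elsewhere, and use Lemma 5.2. If a condition fails, hardness follows from (F2) and Lemmas 2.2, 2.3 and 5.3–5.5. ∎

**Example 5.6 (Edge covers).** Let $D=\{0,1\}^r$ and $\top=1\cdots1$. Let $\Gamma_r$ consist of the $r$ relations "$x$ and $y$ agree in bit $i$". Entailment is a connectivity test for each bit, so $\Gamma_r$ is verifiable. It is $\top$-valid, so it has no fork and Union$(\Gamma_r)$ is trivial.

Definable relations are preserved by bitwise $\leftrightarrow$, $\vee$ and $\wedge$. Applying $\leftrightarrow$ to $(a,\top)$ and $(a,c)$ gives $(\top,c)$, so there is no implication. Applying $\vee$ to $(\top,c,c)$ and $(c,\top,c)$ gives $(\top,\top,c)$, so there is no sum. For $r\ge2$, the tests "copy bit $i$ and set the other bits to 1" form an $r$-star.

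The language $\Gamma_2$ has no 3-star. Its values would have to be $01$, $10$ and $00$, but a test that accepts the first two accepts the third.

Thus Div-ABD$(\Gamma_2)$ is in P, although $\Gamma_2$ expresses bipartite edge covers and has hard navigation. Div-ABD$(\Gamma_3)$ is NP-complete.

**Example 5.7 (Antichains).** Let $D=\{a<\top<b\}$, and let $\Gamma$ consist of the relation $\{(x,y):x\le y\}\setminus\{(\top,\top)\}$. Impose it along the arcs of an acyclic digraph, let all vertices be hypotheses, and put $M=\emptyset$. The explanations are the antichains. So diversity asks for a largest union of two antichains, in the sense of Greene and Kleitman (1976).

In any model, a variable of value $\top$ that has no unit clause can be changed to $a$. Hence a consistent set entails only its own elements and the unit clauses. This excludes all five patterns. The relation is closed under minimum, so satisfiability is polynomial and $\Gamma$ is verifiable.

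The relation is also closed under maximum, so in Union$(\Gamma)$ we may assume that the first model is pointwise below the second. Among sorted pairs of values, only $(a,b)$ and $(\top,\top)$ are incomparable, and their meet and join have cost 0. The problem is therefore submodular on a lattice, and polynomial (Kolmogorov et al. 2015). So Div-ABD$(\Gamma)$ is in P.

### 5.3 Boolean Languages and the Distance Parameter

We use the standard names of Boolean co-clones (Böhler et al. 2005). Thus $\mathsf{ID}_1$ is 2-affine and $\mathsf{IS}_{02}$ is essentially positive. The co-clone $\langle\Gamma\rangle$ contains $\mathsf{IN}$ exactly if $\Gamma$ is not Horn, dual Horn, bijunctive or affine.

**Theorem 5.8.** *For a finite Boolean language $\Gamma$, the problem Div-ABD$(\Gamma)$ is*

1. *in P if $\Gamma\subseteq\mathsf{ID}_1$ or $\Gamma\subseteq\mathsf{IS}_{02}$;*
2. *$\Sigma_2^P$-complete if $\mathsf{IN}\subseteq\langle\Gamma\rangle$;*
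3. *NP-complete otherwise.*

*In cases 2 and 3 it is W[1]-hard with parameter $k$.*

Case 1 and the hardness in case 2 are stated by Schmidt et al. (2025). Their reduction for case 2 sets $k=2$. For 1-valid languages and fixed $k$ the problem lies in coNP, so we give a separate proof.

*Proof.* In case 1, $\Gamma$ is verifiable, and all definable relations lie in the same co-clone. A Boolean implication, star or fork requires the relation $x\to y$, which lies in neither co-clone. A Boolean sum contains $111$, $100$ and $010$ but not $110$. So it is preserved neither by majority, which preserves $\mathsf{ID}_1$, nor by $\vee$, which preserves $\mathsf{IS}_{02}$.

For Union, take the greatest model in the case of $\mathsf{IS}_{02}$. In the case of $\mathsf{ID}_1$, take any model and its complement on all unforced variables. Theorem 5.1 applies.

By Post's lattice, every co-clone outside case 1 contains $x\to y$, or $x_1\oplus x_2\oplus x_3\oplus x_4=0$, or $\neg x\vee\neg y$. The first is an implication. The second gives a sum when $x_4=1$. The third, with $M=\emptyset$, expresses the independent sets of a graph, to which the first reduction in Lemma 5.4 applies. This proves NP-hardness and W[1]-hardness. Membership in NP in case 3 follows from verifiability, and membership in $\Sigma_2^P$ always holds.

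In case 2, every 1-valid relation is definable, and so is every clause with a positive literal. Take a formula $\exists X_1\dots X_\ell\,\forall Y\,\psi$ with $\psi$ in 3-DNF. Put $H=\{p_i,n_i:0\le i\le\ell\}$ and $M=\{m,m_0,\dots,m_\ell\}$. The clauses are:

- $p_i\to m_i$ and $n_i\to m_i$ for $0\le i\le\ell$, and $n_0\to m$;
- $\neg p_i\vee X_i\vee m$ and $\neg n_i\vee\neg X_i\vee m$ for $1\le i\le\ell$;
- $T\to m$ for every term $T$ of $\psi$.

Every explanation contains $p_i$ or $n_i$ for each $i$. So two explanations at distance $|H|$ are complementary choices of one hypothesis from each pair. A choice containing $n_0$ is always an explanation. A choice containing $p_0$ is an explanation exactly if the assignment to $X$ that it encodes satisfies $\forall Y\psi$. ∎

So, unless FPT = W[1], the distance parameter yields no new tractable Boolean case. On larger domains it does.

**Theorem 5.9.** *Let $\Gamma$ be a finite $\top$-valid language over a finite domain. If $\Gamma$ is verifiable and has no implication and no sum, then Div-ABD$(\Gamma)$ is solvable in time $4^{k|D|}$ times a polynomial. Otherwise it is W[1]-hard with parameter $k$, or hard already for $k=0$.*

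*Proof.* The lower bounds are Lemmas 2.2, 2.3 and 5.4.

For the algorithm, every set is compatible, so the explanations are the transversals. Reject if $\emptyset\in\mathcal C$. Let $H'$ consist of the hypotheses $h$ with $\{h\}\notin\mathcal C$. Every explanation contains $H\setminus H'$.

Choose a pair of elements from each member of $\mathcal C$ of size at least two. By Theorem 3.3(2), these pairs form a graph on $H'$ of maximum degree at most $|D|-1$. It has an independent set $A$ with $|A|\ge|H'|/|D|$, and both $H$ and $H\setminus A$ are explanations. So we accept if $|H'|\ge k|D|$. Otherwise we try all pairs of subsets of $H'$. ∎

In particular, Div-ABD$(\Gamma_3)$ from Example 5.6 is NP-complete and fixed-parameter tractable.

## 6 Conclusion

We classified navigation, counting of minimal explanations, and both forms of diversity for positive abduction over every finite language on a finite domain. Unless P = NP, unrestricted navigation is tractable only where minimal explanations are independent choices from disjoint sets, and there counting is a product. Diversity without minimality has a different boundary, with richer tractable classes than the Boolean domain suggests.

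**Short navigation.** Our lower bounds for Nav use an unbounded number of steps. We do not classify single facet queries or navigation parameterized by the number of steps. Theorem 4.1 shows that any polynomial-time advantage of facets over counting, for a fixed language, must be sought there.

**Parameterized complexity.** Theorems 5.8 and 5.9 do not cover non-Boolean languages that fail to be $\top$-valid. Example 5.7 suggests that a full classification will have to combine kernels with algorithms for ordered structures.

## Appendix A: Omitted Proofs

***Proof of Lemma 2.2.*** Suppose $\mathrm{ABD}(\Gamma^\top)$ is not hard. It contains $\mathrm{CSP}(\Gamma^\top)$ as the case $H=M=\emptyset$. By (F1), we can decide satisfiability and find models in polynomial time.

Let $B$ be simple and $c\in B\setminus\{\top\}$. Define a language $\Gamma_c$ over $D^2$. It contains the unary relation $U=\{(\top,c)\}$ and, for all $R\in\Gamma^\top$ and $a\in R$, the relation
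$$R_a=\{((a_1,b_1),\dots,(a_n,b_n)):b\in R\}.$$

An instance of $\mathrm{CSP}(\Gamma_c)$ prescribes the first coordinate of each constrained variable. If two prescriptions clash, it is unsatisfiable. Otherwise they give a model $\sigma$ of the underlying $\Gamma^\top$-formula $\varphi$. If $U$ does not occur, then $(\sigma,\sigma)$ is a solution. If it does, identify all variables constrained by $U$ into one variable $z$.

The instance is now satisfiable exactly if $\varphi$ has a model with $z=c$. Since $\sigma(z)=\top$ and $B$ is simple, this holds exactly if $\varphi\wedge B(z)\not\models z$. That in turn holds exactly if $(\varphi\wedge B(z),\emptyset,\{z\})$ has no explanation. So $\mathrm{CSP}(\Gamma_c)$ is not hard, and by (F1) it is in P.

To verify a set $E$, look for a model $\sigma$ of $\mathrm{KB}\wedge E\wedge M$, and reject if there is none. For $z\in M$, the values of $z$ in models of $\mathrm{KB}\wedge E$ then form a definable set containing $\top$. It differs from $\{\top\}$ exactly if it contains a value $c\ne\top$ of some simple set. For each $z$ and each such $c$, the model $\sigma$ turns this question into an instance of $\mathrm{CSP}(\Gamma_c)$. ∎

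***Proof of Lemma 2.3.*** Like Schmidt et al. (2025), we simulate the unit clause by a variable that is both a hypothesis and a manifestation. Other hypotheses may entail this variable, which creates unwanted minimal explanations. We control these by taking many copies of the instance.

A hypothesis that occurs in a unit clause lies in no minimal explanation, and adds exactly one to the largest distance between explanations. We may therefore delete such hypotheses and adjust the query.

Let $I^n$ consist of $n$ disjoint copies of $I$. Identify all variables that occur in unit clauses with one new variable $o$, delete the unit clauses, and add $o$ to the hypotheses and the manifestations. For a set $E$ of hypotheses of $I^n$, let $E_i$ be its part in copy $i$, excluding $o$. Put $q=|D|-1$.

(i) *If $E$ explains $I^n$, then every $E_i$ explains $I$. If every $E_i$ explains $I$, then $E\cup\{o\}$ explains $I^n$.* This holds because the copies are independent copies of $I$ once $o=\top$.

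(ii) *If every $E_i$ is a minimal explanation of $I$, then exactly one of $\bigcup_iE_i$ and $\bigcup_iE_i\cup\{o\}$ is a minimal explanation of $I^n$.* This follows from (i).

(iii) *If $E$ is a minimal explanation of $I^n$, then all but at most $q$ of the $E_i$ are minimal.* If $o\in E$, put $J=\emptyset$. Otherwise, for each $c\ne\top$, some copy $i$ has no model satisfying $E_i$ and $o=c$, since the copies share only $o$. Let $J$ contain one such index for each $c$. For $j\notin J$, replacing $E_j$ by a smaller explanation of $I$ preserves the entailment of $o$. By (i), it would give a smaller explanation of $I^n$. So $E_j$ is minimal.

The reductions are now as follows.

- **ABD.** Use $I^1$ and (i).
- **Div-ABD.** If the largest distance in $I$ is $\delta$, then in $I^2$ it is $2\delta$ or $2\delta+1$. Replace $k$ by $2k$.
- **Nav.** Use $I^{q+1}$ and repeat $F^+,F^-$ in every copy. Correctness follows from (ii) and (iii).
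- **Min-Div.** If the largest distance between minimal explanations of $I$ is $\delta$, then for $I^n$ it lies between $n\delta$ and $n\delta+2q|H|+1$. Take $n=2q|H|+2$ and replace $k$ by $nk$.
- **Counting.** If $I$ has $N$ minimal explanations and $n\ge q$, then $I^n$ has between $N^n$ and $2n^q2^{q|H|}N^n$ of them. For a suitable $n=O(|H|+1)$, the $n$-th root of a factor-2 approximation for $I^n$ approximates $N$ within a factor of 2. ∎
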